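# Extensions of Maximal Monotone Operators to the Bidual, Reflexivity and Quasi-Reflexivity

Claude

*Autonomous unpublished manuscript*

Every convex representation $h$ of a maximal monotone operator $T$ on a real Banach space $X$ defines a monotone extension $\widehat T_h$ of $T$ to the bidual. Rocco proved that $\widehat T_h$ contains Gossez's closure $\overline T$, with equality for operators of type (BR), and left open whether the inclusion can be proper. We prove that equality holds for all maximal monotone operators if and only if $X$ is reflexive, and for all linear ones if and only if $X$ is quasi-reflexive. We also prove a converse of Rocco's theorem. In every nonreflexive space, any bounded representable subset of $\mathbb R^d\times\mathbb R^d$ and any closed subset of it are the traces of some $\widehat T_h$ and of $\overline T$ on one affine subspace. When $X^*$ is separable, we describe the whole family of the extensions $\widehat T_h$ of a given maximal monotone operator.

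*Keywords:* Maximal monotone operator, bidual, convex representation, type (BR), quasi-reflexive space

*2020 Mathematics Subject Classification:* 47H05, 46B10, 47N10

## 1. Introduction

Gossez [7] attached two extensions to a maximal monotone operator $T$ on a Banach space $X$. The smaller one, $\overline T$, consists of the limits of bounded nets in the graph. The larger one, $\widetilde T$, consists of the points of $X^{**}\times X^*$ that are monotonically related to the graph. Building on work of Marques Alves and Svaiter [10], Rocco [15, Theorem 3.2] placed between them a representable extension $\widehat T_h$ for each convex representation $h$ of $T$. He computed its Fitzpatrick function when $h$ is the largest representation, and he proved that $\overline T=\widehat T_h$ if $T$ is of type (BR). Whether this equality can fail was left open in [15, after Remark 3.6]. Without maximality, the two points $(\pm1,0)$ of the plane already give a counterexample, so the substance of the question concerns maximal monotone operators.

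Several pathologies of nonreflexive spaces have been found since. Bueno and Svaiter [3] constructed an operator on $c_0$ that is not of type (D). Bauschke, Borwein, Wang and Yao [1] extended the construction to other spaces and obtained linear operators that are not of type (BR). Recently Yang [17] disproved Rockafellar's sum conjecture in spaces having $c_0$ or $\ell^1$ as a subspace or a quotient, and Boţ [2] gave a simplified example on $c_0$ whose domain has nonconvex closure. To our knowledge, these works do not settle the relation between $\overline T$ and $\widehat T_h$.

Here we strengthen Rocco's theorem and determine its exact scope. Our main result, Theorem 5.2, is a converse of it that holds in every nonreflexive space: on a finite-dimensional affine subspace, $\widehat T_h$ can have any bounded representable trace, and $\overline T$ any closed trace contained in it. In particular $\overline T$ need not be representable, and $\widehat T_h$ can depend on $h$. For linear operators the dividing line is different. The hypothesis (BR) can be removed for all linear maximal monotone operators precisely when $X$ is quasi-reflexive (Theorem 4.2).

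Some ingredients come from earlier work. Triangular operators on sequence spaces go back to Gossez [8] and underlie [1, 3]. Yang [17] uses infinitely many weighted triangular blocks driven by a Lipschitz parameter, and pulls operators back along a surjection from $\ell^1$. We use different blocks and pull back to a positive cone, which is available in every nonreflexive space. Our use of the Davis–Johnson theorem follows Ostrovskii [12]. The contrast between linear and nonlinear operators parallels the known one between subspaces and convex sets in the theory of weak\* derived sets [13].

Section 2 collects notation and the results that we quote. Section 3 describes the family of the extensions $\widehat T_h$. Section 4 deals with linear operators, and Section 5 contains the converse theorem and its consequences.

## 2. Notation and Preliminary Facts

All Banach spaces are real, and $X$ is regarded as a subspace of $X^{**}$. We call $X$ *quasi-reflexive* if $\dim X^{**}/X<\infty$; this includes reflexive spaces. Put
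$$Z=X\times X^*,\qquad Z'=X^{**}\times X^*,$$
with the norm $(\|x^{**}\|^2+\|x^*\|^2)^{1/2}$. For $z=(x^{**},x^*)$ and $w=(y^{**},y^*)$ in $Z'$, let
$$[z,w]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle,\qquad \pi(z)=\langle x^{**},x^*\rangle .$$
The pairing $[\cdot,\cdot]$ identifies $Z'$ with the dual of $Z$. We write $\tau$ for the product of $\sigma(X^{**},X^*)$ and the norm topology of $X^*$. The $\tau$-continuous linear functionals on $Z'$ are the maps $[v,\cdot]$ with $v\in Z'$, and $\pi$ is $\tau$-continuous on bounded sets.

Operators are identified with their graphs, and an operator is *linear* if its graph is a linear subspace. A point $z$ is *monotonically related* to $S$ if $\pi(z-s)\ge0$ for all $s\in S$. A subset of $Z$ or of $Z'$ is *representable* if it equals $\{\psi=\pi\}$ for a lower semicontinuous convex function $\psi\ge\pi$ on that space. Such a set is monotone. A subset of $Z'$ is *$\tau$-representable* if $\psi$ can be chosen $\tau$-lower semicontinuous.

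The Fitzpatrick function of $S\subseteq Z'$ is
$$\Phi_S(w)=\sup_{s\in S}\{[w,s]-\pi(s)\}=\pi(w)-\inf_{s\in S}\pi(w-s),\qquad w\in Z'.$$
For a proper lower semicontinuous convex function $h$ on $Z$, we regard both conjugates as functions on $Z'$:
$$h^*(v)=\sup_{z\in Z}\{[v,z]-h(z)\},\qquad h^{**}(w)=\sup_{v\in Z'}\{[v,w]-h^*(v)\}.$$
Thus $h^{**}$ is $\tau$-lower semicontinuous and agrees with $h$ on $Z$.

Let $T\subseteq Z$ be maximal monotone. The family $\mathcal H_T$ consists of the lower semicontinuous convex functions $h\ge\pi$ on $Z$ that equal $\pi$ on $T$. Its least element is $\varphi_T=\Phi_T|_Z$. Its greatest element is $\sigma_T=\operatorname{cl}\operatorname{conv}(\pi+\delta_T)$, where $\delta_T$ is the indicator function of $T$ [4, 6]. Note that $\sigma_T^*=\Phi_T$. We consider the following subsets of $Z'$:

- $\overline T$, the set of $\tau$-limits of bounded nets in $T$;
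- $\widehat T_h=\{w: h^{**}(w)=\pi(w)\}$, for $h\in\mathcal H_T$;
- $\widetilde T$, the set of points monotonically related to $T$.

We abbreviate $\widehat T_{\sigma_T}$ and $\widehat T_{\varphi_T}$ to $\widehat T_\sigma$ and $\widehat T_\varphi$. The operator $T$ is of *type (D)* if $\overline T=\widetilde T$. It is of *type (BR)* if, whenever $\alpha,\beta>0$ and $(\varphi_T-\pi)(x,x^*)<\alpha\beta$, some $(y,y^*)\in T$ satisfies $\|x-y\|<\alpha$ and $\|x^*-y^*\|<\beta$.

**Theorem 2.1 ([15, Theorem 3.2 and Corollary 3.4]).** *Let $T$ be maximal monotone and $h\in\mathcal H_T$. Then $h^{**}\ge\pi$ on $Z'$, $\overline T\subseteq\widehat T_h\subseteq\widetilde T$, and $\Phi_{\overline T}=\Phi_{\widehat T_\sigma}=\sigma_T^*$. If $T$ is of type (BR), then $\overline T=\widehat T_h$.*

**Theorem 2.2 ([10, Theorem 4.2]).** *Let $h$ be a proper lower semicontinuous convex function on $Z$. Every $w\in Z'$ is the $\tau$-limit of a bounded net $(z_\alpha)$ in $Z$ such that $h(z_\alpha)\to h^{**}(w)$.*

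Consequently, for $h\in\mathcal H_T$,
$$w\in\widehat T_h\iff w\text{ is the $\tau$-limit of a bounded net in $Z$ along which }h-\pi\to0. \tag{1}$$

**Theorem 2.3 ([9, 10]).** *A maximal monotone operator $T$ is of type (D) if and only if $h^*\ge\pi$ on $Z'$ for some $h\in\mathcal H_T$.*

We also need two facts about basic sequences. Call $(e_{j,k})_{j\ge0,\,k\ge1}$ a *basic array* if it satisfies the following conditions:

- it can be enumerated as a basic sequence in which each row $(e_{j,k})_{k\ge1}$ appears in its natural order;
- $\inf_{j,k}\|e_{j,k}\|>0$ and $\sup_{j,n}\|\sum_{k=1}^ne_{j,k}\|<\infty$.

**Theorem 2.4 ([5, Theorem 2]; see [12, proof of Lemma 1] for this indexing).** *Every Banach space that is not quasi-reflexive contains a basic array.*

**Theorem 2.5 ([14, 16]).** *Every nonreflexive Banach space $Y$ contains a bounded basic sequence $(b_i)$ such that some $g\in Y^*$ satisfies $\langle b_i,g\rangle=1$ for all $i$.*

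## 3. The Family of Representable Extensions

We first show how to cut new extensions out of $\widehat T_\varphi$.

**Lemma 3.1.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ be maximal monotone. Let $(a_k)_{k\ge1}$ be $\tau$-continuous affine functions on $Z'$ with $a_k\le\pi$ on $T$. Then there exists $h\in\mathcal H_T$ such that*
$$\widehat T_h=\{w\in\widehat T_\varphi:\ a_k(w)\le\pi(w)\text{ for all }k\}.$$

**Proof.** Choose $c_k>0$ with $\sum c_k=1$ and $\sum c_k(|a_k(0)|+\operatorname{Lip}a_k)<\infty$. On $Z$, put
$$h=\sum_kc_k\max\{\varphi_T,a_k\}=\sum_kc_ka_k+\sum_kc_k(\varphi_T-a_k)^+ .$$
This function is convex and lower semicontinuous, majorizes $\varphi_T$, and equals $\pi$ on $T$. Hence $h\in\mathcal H_T$ and $\widehat T_h\subseteq\widehat T_\varphi$.

Since $h\ge(1-c_k)\varphi_T+c_ka_k$, Theorem 2.2 gives $h^{**}\ge(1-c_k)\pi+c_ka_k$. Therefore $a_k\le\pi$ on $\widehat T_h$.

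Conversely, let $w\in\widehat T_\varphi$ satisfy $a_k(w)\le\pi(w)$ for all $k$. Take a bounded net $(z_\alpha)$ in $Z$ that $\tau$-converges to $w$, with $\varphi_T(z_\alpha)$ bounded and converging to $\pi(w)$. The first series for $h(z_\alpha)$ converges uniformly in $\alpha$, and its $k$-th term tends to $c_k\pi(w)$. Thus $h(z_\alpha)\to\pi(w)$, and $w\in\widehat T_h$ by (1). $\square$

The next theorem identifies the sets that occur as $\widehat T_h$. It also decides when the formula for the Fitzpatrick function in Theorem 2.1 extends to other representations, and it carries [15, Corollary 3.3] over from $\overline T$ to every $\widehat T_h$.

**Theorem 3.2.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ be maximal monotone.*

(a) *For every $h\in\mathcal H_T$, the set $\widehat T_h$ is $\tau$-representable and*
$$T\subseteq\overline T\subseteq\widehat T_\sigma\subseteq\widehat T_h\subseteq\widehat T_\varphi\subseteq\widetilde T .$$
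*Conversely, every $\tau$-representable set $R$ with $T\subseteq R\subseteq\widehat T_\varphi$ is an intersection of such extensions. If $X^*$ is separable, then $R=\widehat T_h$ for some $h\in\mathcal H_T$.*

(b) *For every $h\in\mathcal H_T$, one has $\sigma_T^*\le\Phi_{\widehat T_h}\le h^*$. Moreover, $\Phi_{\widehat T_h}=\sigma_T^*$ if and only if $\widehat T_h=\widehat T_\sigma$.*

(c) *For every $h\in\mathcal H_T$, the set $\widehat T_h$ is maximal monotone in $Z'$ if and only if $T$ is of type (D).*

**Proof.** (a) The first assertion follows from Theorem 2.1 and from $\pi\le\varphi_T^{**}\le h^{**}\le\sigma_T^{**}$.

Let $\psi$ be a $\tau$-lower semicontinuous representation of $R$, and let $\mathcal A$ be the set of its $\tau$-continuous affine minorants. Since $\psi=\sup\mathcal A$, we have
$$R=\bigcap_{a\in\mathcal A}\{w\in\widehat T_\varphi: a(w)\le\pi(w)\}.$$
By Lemma 3.1, each set on the right is of the form $\widehat T_h$.

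If $X^*$ is separable, every ball $D$ of $Z'$ is separable and metrizable for $\tau$. The sets $D\cap\{a>\pi\}$, $a\in\mathcal A$, are relatively $\tau$-open and cover $D\setminus R$, so countably many of them suffice. Using a sequence of balls that exhausts $Z'$, we reduce $\mathcal A$ to a countable family. Lemma 3.1 then applies.

(b) The first inequality follows from $T\subseteq\widehat T_h$. For the second, let $w\in\widehat T_h$ and $v\in Z'$. Then $[v,w]-\pi(w)=[v,w]-h^{**}(w)\le h^*(v)$.

If $\widehat T_h=\widehat T_\sigma$, then $\Phi_{\widehat T_h}=\sigma_T^*$ by Theorem 2.1. Conversely, suppose that $\Phi_{\widehat T_h}=\sigma_T^*$, and let $w\in\widehat T_h$. Then $[v,w]-\sigma_T^*(v)\le\pi(w)$ for all $v\in Z'$. Hence $\sigma_T^{**}(w)\le\pi(w)$, so $w\in\widehat T_\sigma$.

(c) If $\widehat T_h$ is maximal monotone, then $\pi\le\Phi_{\widehat T_h}\le h^*$, and Theorem 2.3 applies. If $T$ is of type (D), the monotone set $\widehat T_h=\widetilde T$ contains every monotone extension of $T$, so it is maximal. $\square$

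## 4. Linear Operators

We begin with a linear operator that will serve both here and in Section 5. Let $W$ be the closed linear span of a basic array $(e_{j,k})$, let $W_0$ be its linear span, and let $s_{j,k}$ be the coordinate functionals. These functionals are uniformly bounded, and $s_{j,k}(x)\to0$ as $k\to\infty$ for every $x\in W$ and every $j$.

For $j,n\ge1$, put
$$f=s_{0,1},\qquad t_j=s_{0,j}-s_{0,j+1},\qquad s_{j,0}=4^{-j}t_j,$$
$$w_n=\sum_{k=1}^ne_{0,k},\qquad v_n=w_n+\sum_{j=1}^n2^{-j}\sum_{k=1}^ne_{j,k}.$$
The sequences $(w_n)$ and $(v_n)$ are bounded. Moreover $f(w_n)=f(v_n)=1$, while $t_j(w_n)$ equals $1$ if $j=n$ and $0$ otherwise.

Define
$$B(x,y)=\sum_{j\ge1}2^{-j}t_j(x)t_j(y)+\sum_{j\ge1}8^j\sum_{k\ge1}\big(s_{j,k}(x)-s_{j,k-1}(x)\big)s_{j,k}(y).$$
If one argument is fixed in $W_0$, this is a finite sum, and it is continuous in the other argument on $W$. Let
$$L=\{(x,x^*)\in W\times W^*:\ \langle y,x^*\rangle=B(x,y)\text{ for all }y\in W_0\}.$$
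This is a single-valued linear operator whose domain $\mathcal D(L)$ contains $W_0$.

**Lemma 4.1.** *The operator $L$ is maximal monotone. More precisely, the following statements hold.*

(a) *If $x\in\mathcal D(L)$, $\theta$ is a finitely supported real sequence, and $w_\theta=\sum_n\theta_nw_n$, then*
$$\langle x+w_\theta,Lx\rangle\ge-\tfrac12\sum_n2^{-n}\theta_n^2 .$$

(b) *If $x\in\mathcal D(L)$, then $\langle v_n,Lx\rangle\to-f(x)$.*

(c) *If $(x,x^*)\in W\times W^*$ satisfies $\inf_{y\in W_0}\langle x-y,x^*-Ly\rangle\ge0$, then $(x,x^*)\in L$ and the infimum is $0$.*

**Proof.** Given $x\in W$, let $x_N$ be the $N$-th partial sum of its basis expansion. Let $n_j=n_j(N)$ be the number of vectors of row $j$ among the first $N$ basis vectors.

(a) For real numbers $s_0,\dots,s_n$, with $n\ge0$, one has
$$\sum_{k=1}^n(s_k-s_{k-1})s_k\ge\tfrac12(s_n^2-s_0^2)\ge-\tfrac12s_0^2 .$$
Since $8^js_{j,0}^2=2^{-j}t_j^2$, it follows that
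$$\langle x_N,Lx\rangle=B(x,x_N)\ge\sum_j2^{-j}t_j(x)t_j(x_N)-\tfrac12\sum_j2^{-j}t_j(x)^2 .$$
Letting $N\to\infty$ gives $\langle x,Lx\rangle\ge\frac12\sum_j2^{-j}t_j(x)^2$. We also have $\langle w_n,Lx\rangle=2^{-n}t_n(x)$. The claim now follows from $\frac12t^2+\theta t\ge-\frac12\theta^2$.

(b) For $j\ge1$,
$$\Big\langle\sum_{k=1}^ne_{j,k},Lx\Big\rangle=8^js_{j,n}(x)-2^jt_j(x).$$
The left side is bounded uniformly in $j$ and $n$, and the right side tends to $-2^jt_j(x)$ as $n\to\infty$. Since $\langle w_n,Lx\rangle\to0$, dominated convergence gives $\langle v_n,Lx\rangle\to-\sum_jt_j(x)=-f(x)$.

(c) The hypothesis reads
$$\langle x,x^*\rangle\ge\langle y,x^*\rangle+B(y,x)-B(y,y),\qquad y\in W_0 .$$
Fix $J$ and $m_1,\dots,m_J\ge1$, and put $\rho_j=s_{j,m_j}(x)/2$. For $n\ge\max_j m_j$, take $y=\sum_{j=1}^J\rho_j\sum_{k=m_j}^ne_{j,k}$. Then
$$B(y,x)=\sum_{j=1}^J8^j\rho_j\big(2\rho_j-s_{j,n+1}(x)\big),\qquad B(y,y)=\sum_{j=1}^J8^j\rho_j^2 .$$
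Also $|\langle y,x^*\rangle|\le C\sum_j|\rho_j|$, where $C$ depends only on $x^*$ and the array. Letting $n\to\infty$, we obtain
$$\langle x,x^*\rangle\ge\sum_{j=1}^J\big(8^j\rho_j^2-C|\rho_j|\big)\ge\tfrac12\sum_{j=1}^J8^j\rho_j^2-\tfrac12C^2\sum_{j\ge1}8^{-j}.$$
As $J$ and the $m_j$ are arbitrary, the numbers $\mu_j=\max_{k\ge1}|s_{j,k}(x)|$ satisfy
$$\sum_{j\ge1}8^j\mu_j^2<\infty. \tag{2}$$

Next,
$$B(x_N,x-x_N)=\sum_{j\ge1}2^{-j}t_j(x_N)t_j(x-x_N)-\sum_{j\ge1}8^js_{j,n_j}(x_N)\,s_{j,n_j+1}(x).$$
The first sum tends to $0$ as $N\to\infty$, and so does each term of the second. The $j$-th term of the second sum has absolute value at most $8^j(\mu_j+C'4^{-j})\mu_j$, with $C'$ independent of $j$ and $N$; the summand $C'4^{-j}$ covers the case $n_j=0$. This bound is summable by (2). Hence $B(x_N,x-x_N)\to0$.

Finally, take $y=x_N+\rho e$, where $e\in W_0$ and $\rho\in\mathbb R$. Then
$$0\le\langle x-y,x^*-Ly\rangle\longrightarrow\rho\big(B(x,e)-\langle e,x^*\rangle\big)+\rho^2B(e,e)\qquad(N\to\infty).$$
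Since $\rho$ is arbitrary, $\langle e,x^*\rangle=B(x,e)$, so $(x,x^*)\in L$. The choice $\rho=0$ shows that the infimum is $0$.

Monotonicity of $L$ follows from (a) with $\theta=0$, and maximality follows from (c). $\square$

**Theorem 4.2.** *Let $X$ be a Banach space. The following statements are equivalent:*

(a) *$X$ is quasi-reflexive;*

(b) *for every linear maximal monotone $T:X\rightrightarrows X^*$ there exists $K>0$ such that*
$$\operatorname{dist}(z,T)^2\le K\big(\varphi_T(z)-\pi(z)\big)\qquad\text{for all }z\in Z;$$

(c) *$\overline T=\widehat T_h$ for every linear maximal monotone $T:X\rightrightarrows X^*$ and every $h\in\mathcal H_T$;*

(d) *$\widehat T_\sigma=\widehat T_\varphi$ for every linear maximal monotone $T:X\rightrightarrows X^*$.*

**Proof.** (a) $\Rightarrow$ (b). Put
$$\gamma(z)=\varphi_T(z)-\pi(z)=-\inf_{s\in T}\pi(z-s).$$
This function is nonnegative and lower semicontinuous, and it vanishes exactly on the closed subspace $T$. It is homogeneous of degree two and invariant under translations by $T$.

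The dual of $Z/T$ is $T^\perp=\{v\in Z':[v,s]=0\text{ for all }s\in T\}$. By (a), the closed subspace $C=T^\perp\cap Z$ has finite codimension in $T^\perp$. For $c\in C$ and $\lambda\in\mathbb R$, we have $\varphi_T(z+\lambda c)=\varphi_T(z)$. Therefore
$$0\le\gamma(z+\lambda c)\le\gamma(z)-\lambda[c,z]+\tfrac12\lambda^2\|c\|^2,$$
which yields
$$[c,z]^2\le2\gamma(z)\qquad\text{for all }c\in C\text{ with }\|c\|\le1. \tag{3}$$

Suppose that (b) fails for $T$. Then there are $z_n\in Z$ with $\operatorname{dist}(z_n,T)=1$ and $\gamma(z_n)\to0$. Regard the classes $z_n+T$ as unit vectors of $(T^\perp)^*$. By (3) and the Hahn–Banach theorem, their distance from the annihilator of $C$ tends to $0$. This annihilator is finite-dimensional, so a subsequence converges in norm, necessarily to a unit vector $z+T$ of $Z/T$. After adding elements of $T$, we may assume that $z_n\to z$. Then $\gamma(z)=0$ although $z\notin T$, a contradiction.

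(b) $\Rightarrow$ (c). By (1) and (b), each point of $\widehat T_\varphi$ is the $\tau$-limit of a bounded net whose distance from $T$ tends to $0$. It therefore belongs to $\overline T$. Now apply Theorem 3.2(a).

(c) $\Rightarrow$ (d). This is immediate.

(d) $\Rightarrow$ (a). Suppose that $X$ is not quasi-reflexive. By Theorem 2.4 we may take $W\subseteq X$. Let
$$T=\{(x,x^*)\in W\times X^*:\ (x,x^*|_W)\in L\}.$$
This operator is linear and monotone, and $T(0)$ is the annihilator of $W$. Hence any point of $Z$ that is monotonically related to $T$ has its first component in $W$. The maximality of $L$ now implies that of $T$.

Let $w^{**}$ and $v^{**}$ be weak\* cluster points of $(w_n)$ and $(v_n)$. Lemma 4.1(a) gives $\varphi_T(w_n,0)\le2^{-n-1}$, so $(w^{**},0)\in\widehat T_\varphi$ by (1). Extend $f$ to an element of $X^*$. By Lemma 4.1(b), the functional $[(v^{**},f),\cdot]$ vanishes on $T$. It therefore vanishes on the domain of $\sigma_T$ and, by (1), on $\widehat T_\sigma$. Its value at $(w^{**},0)$ is $1$, so $\widehat T_\sigma\ne\widehat T_\varphi$. $\square$

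**Remark 4.3.** The implication (a) $\Rightarrow$ (c) covers operators that are not of type (BR). Indeed, suppose that a bounded linear map $A:X^*\to X$ satisfies $\langle Ax^*,x^*\rangle=\langle e,x^*\rangle^2$ for some $e\in X^{**}\setminus X$ and all $x^*$. By [1, Theorem 3.6], $X$ then carries a linear maximal monotone operator that is not of type (BR).

This condition holds in James's quasi-reflexive space $J$ of null sequences of finite quadratic variation. The indicators of disjoint finite intervals satisfy an upper $\ell^2$-estimate in $J$. Hence, if $(e_k)$ is the unit vector basis, the tails $r_n=\sum_{k\ge n}\langle e_k,x^*\rangle$ define a bounded map from $J^*$ to $J$. The map $Ax^*=(r_n+r_{n+1})_n$ then satisfies $\langle Ax^*,x^*\rangle=r_1^2=\langle e,x^*\rangle^2$, with $e=(1,1,\dots)$.

## 5. Prescribing the Extensions

By Theorem 4.2, a counterexample in a quasi-reflexive space must be nonlinear. We obtain one by moving the translates of $L$ from $c_0$ to a cone of the given space. We write $c_{00}$ for the finitely supported real sequences and $\mathbf 1_n$ for its $n$-th unit vector.

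**Lemma 5.1.** *Let $Y$ be a nonreflexive Banach space and let $\varepsilon_n>0$ for $n\ge1$. There exist a bounded sequence $(y_n)$ in $Y$, elements $g\in Y^*$ and $v\in Y^{**}$, and maximal monotone operators $S_\theta:Y\rightrightarrows Y^*$, $\theta\in c_{00}$, such that:*

(a) *$\pi(z-z')\ge-\sum_n\varepsilon_n(\theta_n-\theta_n')^2$ for all $z\in S_\theta$ and $z'\in S_{\theta'}$;*

(b) *$\langle v,y^*\rangle+\langle y,g\rangle\le\sum_n\theta_n$ for all $(y,y^*)\in S_\theta$;*

(c) *$(y_n,0)\in S_{\mathbf 1_n}$ and $\langle y_n,g\rangle=1$ for all $n$.*

**Proof.** It suffices to treat $\varepsilon_n=2^{-n}$. The general case follows by restricting the support of $\theta$ to a sufficiently sparse sequence of indices and renumbering.

Apply Lemma 4.1 to $W=c_0(\{0,1,\dots\}\times\{1,2,\dots\})$ with its unit vectors. Let $(u_i)$ enumerate the vectors $u\in W_0$ that have rational coordinates and satisfy $\|u\|=f(u)=1$. All the $w_n$ and $v_n$ are among them.

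Take $(b_i)$ and $g$ from Theorem 2.5. For $\lambda\in\ell^1$, put
$$Q\lambda=\sum_i\lambda_iu_i\in W,\qquad V\lambda=\sum_i\lambda_ib_i\in Y .$$
Then $V$ is injective and $f(Q\lambda)=\langle V\lambda,g\rangle$. Let $S_\theta$ consist of the pairs $(V\lambda,y^*)$ such that $\lambda\ge0$, $Q\lambda-w_\theta\in\mathcal D(L)$, and $x^*=L(Q\lambda-w_\theta)$ satisfies
$$\langle b_i,y^*\rangle\le\langle u_i,x^*\rangle\ \text{ for all }i,\qquad \langle V\lambda,y^*\rangle=\langle Q\lambda,x^*\rangle. \tag{4}$$

For a point of $S_\theta$ and a point of $S_{\theta'}$, condition (4) gives
$$\langle V\lambda-V\lambda',y^*-y'^*\rangle\ge\langle Q\lambda-Q\lambda',x^*-x'^*\rangle .$$
Thus (a) follows from Lemma 4.1(a), applied to $x=Q\lambda-Q\lambda'-w_{\theta-\theta'}$ and the sequence $\theta-\theta'$. In particular, each $S_\theta$ is monotone.

Choose $i(n)$ with $u_{i(n)}=v_n$, and let $v$ be a weak\* cluster point of $(b_{i(n)})$. By (4) and Lemma 4.1(b),
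$$\langle v,y^*\rangle\le-f(Q\lambda-w_\theta)=-\langle V\lambda,g\rangle+\sum_n\theta_n,$$
which is (b). For (c), take $y_n=b_i$, where $u_i=w_n$.

It remains to prove maximality. Fix $\theta$. For $0\le\mu\in c_{00}$, put $x_\mu^*=L(Q\mu-w_\theta)$. For each $N$ there is $y^*_{\mu,N}\in Y^*$ with
$$\langle b_i,y_{\mu,N}^*\rangle=\langle u_i,x_\mu^*\rangle\quad(i\le N),\qquad \langle b_i,y_{\mu,N}^*\rangle=-\|x_\mu^*\|\quad(i>N).$$
Indeed, one can take a finite linear combination of $g$ and of extensions of the coordinate functionals of $(b_i)$. Then $(V\mu,y^*_{\mu,N})\in S_\theta$ for all large $N$.

Let $(y,y^*)\in Y\times Y^*$ be monotonically related to $S_\theta$. The set $S_\theta(0)$ is nonempty, and it is stable under addition of any functional that is nonpositive on all the $b_i$. Every such functional is therefore nonpositive at $y$. By separation, $y$ belongs to the closed convex cone generated by $(b_i)$. Its coordinates $\lambda_i$ are thus nonnegative, and their sum is $\langle y,g\rangle$. Hence $y=V\lambda$ with $0\le\lambda\in\ell^1$.

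Put $w=Q\lambda$ and
$$G(x)=\langle x-w,L(x-w_\theta)\rangle,\qquad x\in W_0 .$$
This is a finite convex function on $W_0$. Testing $(y,y^*)$ against $(V\mu,y^*_{\mu,N})$ and letting $N\to\infty$, we get
$$G(Q\mu)\ge\langle V\mu-y,y^*\rangle\qquad(0\le\mu\in c_{00}).$$
So the convex set of the pairs $(Q\mu,\langle V\mu-y,y^*\rangle)$ misses the strict epigraph of $G$, which is convex and algebraically open in $W_0\times\mathbb R$. The algebraic Hahn–Banach theorem separates the two sets. The separating hyperplane is not vertical, because $G$ is finite everywhere. Thus there are a linear functional $x^*$ on $W_0$ and $\beta\in\mathbb R$ such that
$$G\ge x^*+\beta\ \text{ on }W_0,\qquad x^*(Q\mu)+\beta\ge\langle V\mu-y,y^*\rangle\quad(0\le\mu\in c_{00}).$$

The second inequality gives $\beta\ge-\langle y,y^*\rangle$ and $x^*(u_i)\ge\langle b_i,y^*\rangle$ for all $i$. In particular, $x^*$ is bounded below on
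$$\operatorname{conv}\{u_i\}=e_{0,1}+\{x\in W_0: f(x)=0,\ \|x\|\le1\}.$$
Hence $x^*$ is bounded and extends to an element of $W^*$. Moreover, $\omega:=\langle w,x^*\rangle-\langle y,y^*\rangle\ge0$.

The first inequality now yields
$$\langle x-w,L(x-w_\theta)-x^*\rangle\ge\beta+\langle w,x^*\rangle\ge\omega\qquad(x\in W_0).$$
By Lemma 4.1(c), $(w-w_\theta,x^*)\in L$ and $\omega=0$. Thus (4) holds, and $(y,y^*)\in S_\theta$. $\square$

We can now prove the converse of Theorem 2.1.

**Theorem 5.2.** *Let $X$ be a nonreflexive Banach space and $d\ge1$. Let $M\subseteq\mathbb R^d\times\mathbb R^d$ be maximal monotone with $\sup_{(\xi,\xi^*)\in M}|\xi-\xi^*|<\infty$, and let $A$ be a closed subset of $M$. Then there exist a maximal monotone operator $T:X\rightrightarrows X^*$ and an injective affine map $\iota:\mathbb R^d\times\mathbb R^d\to Z'$, with $\pi\circ\iota=\pi$, such that:*

(a) *$\iota^{-1}(\overline T)=A$;*

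(b) *the sets $\iota^{-1}(\widehat T_h)$, $h\in\mathcal H_T$, are exactly the representable sets $R$ with $A\subseteq R\subseteq M$.*

**Proof.** All the notions involved are invariant under isomorphisms. We may therefore assume that $X=\mathbb R^d\times\mathbb R\times Y$, with $Y$ nonreflexive. We write points of $Z'$ as $(p,q,z)$, where $p\in\mathbb R^d\times\mathbb R^d$, $q=(q_1,q_2)\in\mathbb R\times\mathbb R$ and $z\in Y^{**}\times Y^*$. The function $\pi$ is the sum of the three duality products.

*Step 1: a deformation of $M$.* By Minty's theorem [11],
$$M=\{(u+F(u),u-F(u)):u\in\mathbb R^d\}$$
for a nonexpansive map $F:\mathbb R^d\to\mathbb R^d$. By hypothesis, $|F|\le K$ for some $K$. Put $\Lambda=(4K^2+1)^{1/2}$. For $r\in\mathbb R$, put $\rho(r)=\min\{|r|,1\}$ and $\kappa(r)=1-\rho(r)^2$, and define
$$p(u,r)=\big(u+\kappa(r)F(u),\,u-\kappa(r)F(u)\big),\qquad m(u,r)=\big(p(u,r),(\Lambda r,\Lambda r)\big).$$

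Let primes denote values at $(u',r')$, and suppose that $\rho\ge\rho'$. Then
$$|\kappa F(u)-\kappa'F(u')|\le\kappa|u-u'|+2K\rho|r-r'| .$$
Since $\kappa+\rho^2=1$, the Cauchy–Schwarz inequality bounds the square of the right side by $\kappa|u-u'|^2+4K^2|r-r'|^2$. On the other hand,
$$\pi(m-m')=|u-u'|^2+\Lambda^2|r-r'|^2-|\kappa F(u)-\kappa'F(u')|^2 .$$
By symmetry, we obtain for all pairs of parameters
$$\pi(m-m')\ge\max\{\rho,\rho'\}^2|u-u'|^2+|r-r'|^2. \tag{5}$$

*Step 2: the operator.* Let $U=\{u:p(u,0)\in A\}$, a closed set, and let
$$\Omega=\{(u,r):\operatorname{dist}(u,U)\le r\}.$$
For $n\ge1$, define
$$\theta_n(u,r)=\Big(1-2^{n+2}\big(|r-2^{-n}|+\operatorname{dist}(u,U)\big)\Big)^+ .$$
If $A$ is empty, we set $\Omega=\emptyset$ and $\theta_n=0$.

If $\theta_n(u,r)\ne0$, then $\frac34\,2^{-n}<r<\frac54\,2^{-n}$ and $(u,r)\in\Omega$. So at most one $\theta_n$ is nonzero at any point. The sum $\Theta=\sum_n\theta_n$ takes values in $[0,1]$, and it vanishes outside $\Omega$ and for $r=0$.

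If $\theta_n\ne\theta_n'$, then $\max\{\rho,\rho'\}\ge2^{-n-1}$. Hence (5) gives $(\theta_n-\theta_n')^2\le2^{4n+7}\pi(m-m')$. With $\varepsilon_n=2^{-5n-7}$, it follows that
$$\sum_n\varepsilon_n(\theta_n-\theta_n')^2\le\pi(m-m'). \tag{6}$$

Apply Lemma 5.1 with these $\varepsilon_n$, and set
$$T=\{(m(u,r),z):\ u\in\mathbb R^d,\ r\in\mathbb R,\ z\in S_{\theta(u,r)}\}.$$
By (6) and Lemma 5.1(a), $T$ is monotone.

To prove maximality, let $(m_0,z_0)\in Z$ be monotonically related to $T$. Write
$$m_0=\big((u+\bar u,u-\bar u),(\Lambda r+\bar r,\Lambda r-\bar r)\big).$$
Then
$$\pi(m_0-m(u,r))=-|\bar u-\kappa(r)F(u)|^2-\bar r^2\le0 .$$
Therefore $z_0$ is monotonically related to $S_{\theta(u,r)}$, and so belongs to it. Testing against $(m(u,r),z_0)\in T$ now gives $m_0=m(u,r)$. Thus $T$ is maximal monotone.

Let $y^{**}$ be a weak\* cluster point of $(y_n)$. Put
$$z_\infty=(y^{**},0),\qquad \iota(p)=(p,0,z_\infty),\qquad \ell(z)=[(v,g),z]-1 .$$
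The map $\iota$ is injective and affine, and $\pi\circ\iota=\pi$. The function $\ell$ is affine and $\tau$-continuous. By Lemma 5.1(b) and (c),
$$\ell(z_\infty)=0,\qquad \ell\le\Theta(u,r)-1\ \text{ on }S_{\theta(u,r)}. \tag{7}$$

*Step 3: proof of (a).* If $u\in U$, then $\theta(u,2^{-n})=\mathbf 1_n$. The points $(m(u,2^{-n}),(y_n,0))$ thus form a bounded sequence in $T$, and a subnet $\tau$-converges to $\iota(p(u,0))$. Hence $\iota(A)\subseteq\overline T$.

Conversely, suppose that a net $(m(u_\alpha,r_\alpha),z_\alpha)$ in $T$ $\tau$-converges to $\iota(p)$. Then $r_\alpha\to0$, the net $(u_\alpha)$ converges to some $u$, and $p=p(u,0)$. By (7), $\Theta(u_\alpha,r_\alpha)\to1$. So $(u_\alpha,r_\alpha)\in\Omega$ eventually, which forces $u\in U$. Hence $p\in A$.

*Step 4: the trace of $\widehat T_\varphi$.* The function $\eta=\sum_k\varepsilon_k\theta_k^2$ is bounded and continuous, and it vanishes for $r=0$. By Lemma 5.1(a) and (c),
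$$\pi\big(z-(y_n,0)\big)\ge-\varepsilon_n-\eta(u,r)\qquad\text{for }z\in S_{\theta(u,r)}. \tag{8}$$
For any $u_0\in\mathbb R^d$, inequality (6) gives $\eta(u,r)\le\pi(m(u,r)-m(u_0,0))$. Together with (8), this shows that
$$(\varphi_T-\pi)\big(m(u_0,0),(y_n,0)\big)\le\varepsilon_n .$$
Hence $\iota(M)\subseteq\widehat T_\varphi$ by (1).

For every $h\in\mathcal H_T$, the set $\iota^{-1}(\widehat T_h)$ is represented by $h^{**}\circ\iota$, and so it is monotone. The maximality of $M$ gives $\iota^{-1}(\widehat T_\varphi)=M$. By Theorem 3.2(a), every $\iota^{-1}(\widehat T_h)$ is therefore a representable set between $A$ and $M$.

*Step 5: extension of affine functions.* Let $a$ be an affine function on $\mathbb R^d\times\mathbb R^d$ with $a<\pi$ on $A$. We claim that there is a $\tau$-continuous affine function $\tilde a$ on $Z'$ with $\tilde a\circ\iota=a$ and $\tilde a\le\pi$ on $T$.

Consider the continuous function
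$$\Psi(u,r)=\pi(m(u,r))-\eta(u,r)-a(p(u,r)).$$
It grows quadratically at infinity, since $\pi(m(u,r))\ge|u|^2+r^2-K^2$ and the other terms grow at most linearly. It is positive on $U\times\{0\}$. Thus $r>0$ on the compact set $\Omega\cap\{\Psi\le0\}$. As $r\ge0$ on $\Omega$, we can choose $N\ge0$ such that $\Psi+Nr\ge0$ on $\Omega$. We then choose $N'\ge0$ such that $\Psi+Nr\ge-N'$ everywhere. Since $\Theta\le1$, and $\Theta=0$ outside $\Omega$, we have
$$\Psi+Nr+N'(1-\Theta)\ge0\qquad\text{on }\mathbb R^d\times\mathbb R. \tag{9}$$

Define
$$\tilde a(p,q,z)=a(p)-\frac N\Lambda\,q_1+[z_\infty,z]+N'\ell(z).$$
Then $\tilde a\circ\iota=a$. Passing to the limit in (8) along a subnet gives $\pi(z)\ge[z_\infty,z]-\eta(u,r)$ for $z\in S_{\theta(u,r)}$. By this inequality and (7), the value of $\pi-\tilde a$ at $(m(u,r),z)\in T$ is at least the left side of (9). This proves the claim.

*Step 6: end of the proof of (b).* Let $A\subseteq R\subseteq M$, with $R$ represented by $\psi$. For each $p\notin R$ there is an affine function $a<\psi$ with $a(p)>\pi(p)$. By the Lindelöf property, there is a sequence of affine functions $a_k<\psi$ such that
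$$R=\{p: a_k(p)\le\pi(p)\text{ for all }k\}.$$
Each $a_k$ is smaller than $\pi$ on $A$, so Step 5 provides an extension $\tilde a_k$. Lemma 3.1, applied to $(\tilde a_k)$, gives $h\in\mathcal H_T$ with $\iota^{-1}(\widehat T_h)=M\cap R=R$. $\square$

The condition on $M$ places no restriction on bounded sets.

**Corollary 5.3.** *Let $X$ be a nonreflexive Banach space, let $R\subseteq\mathbb R^d\times\mathbb R^d$ be bounded and representable, and let $A\subseteq R$ be closed. Then there exist a maximal monotone $T:X\rightrightarrows X^*$, a function $h\in\mathcal H_T$, and an injective affine map $\iota:\mathbb R^d\times\mathbb R^d\to Z'$ preserving $\pi$, such that $\iota^{-1}(\overline T)=A$ and $\iota^{-1}(\widehat T_h)=R$.*

**Proof.** Write a maximal monotone extension of $R$ as $\{(u+F(u),u-F(u)):u\in\mathbb R^d\}$, with $F$ nonexpansive. Compose $F$ with the projection onto a closed ball that contains $(\xi-\xi^*)/2$ for all $(\xi,\xi^*)\in R$. The resulting bounded nonexpansive map parametrizes a maximal monotone set $M\supseteq R$, to which Theorem 5.2 applies. $\square$

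Finally, we answer the question raised in [15]. A single operator shows that all the inclusions are strict and that the formula $\Phi_{\widehat T_\sigma}=\sigma_T^*$ does not extend to all representations.

**Corollary 5.4.** *Let $X$ be a Banach space. If $X$ is reflexive, then $T=\overline T=\widehat T_h=\widetilde T$ for every maximal monotone $T:X\rightrightarrows X^*$ and every $h\in\mathcal H_T$. If $X$ is not reflexive, there exists a maximal monotone $T:X\rightrightarrows X^*$ such that:*

(a) *$T\subsetneq\overline T\subsetneq\widehat T_\sigma\subsetneq\widehat T_\varphi\subsetneq\widetilde T$, so that $\overline T\ne\widehat T_h$ for every $h\in\mathcal H_T$;*

(b) *$\overline T$ is not representable;*

(c) *there are at least continuum many distinct extensions $\widehat T_h$, and $\Phi_{\widehat T_h}\ne\sigma_T^*$ for each of them other than $\widehat T_\sigma$.*

**Proof.** If $X$ is reflexive, then $Z'=Z$, and $\widetilde T=T$ by maximality.

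Otherwise, apply Theorem 5.2 with $d=1$ and
$$M=\{(\xi,\ \xi-\max\{-2,\min\{\xi,2\}\}):\xi\in\mathbb R\},\qquad A=\{(-1,0),(1,0)\}.$$
Every representable set containing $A$ contains $(0,0)$. Hence $A$ is not representable, and neither is $\overline T$. This proves (b). Since $T$ and $\widehat T_\sigma$ are representable subsets of $Z'$, it also gives $T\ne\overline T\ne\widehat T_\sigma$.

For $1\le c\le2$, the segment $[-1,c]\times\{0\}$ lies between $A$ and $M$ and is represented by its indicator function. Theorem 5.2(b) therefore yields continuum many distinct sets $\widehat T_h$. In particular $\widehat T_\sigma\ne\widehat T_\varphi$, and the rest of (c) follows from Theorem 3.2(b).

If $\widehat T_\varphi=\widetilde T$, then $\widehat T_\varphi$ would be maximal monotone. By Theorem 3.2(c), $T$ would be of type (D), contradicting $\overline T\ne\widehat T_\sigma$. This completes the proof of (a). $\square$
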